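\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{Federated Learning with Unlimited Local Computation: Exact Limits under Sensing and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) spends three resources: samples, communication, and local computation. Comparisons of particular algorithms, such as FedAVG and FedSGD, do not tell how much local computation can be worth. We determine this exactly for $d$-dimensional generalized linear models with Gaussian features and $\Theta(d)$ samples per device. We allow device-dependent label channels, any sensing schedule, unlimited local computation, and every interactive protocol with $o(d^2)$ bits. Away from phase boundaries, and with arbitrarily weak side information, the following holds.
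1) The optimal error after $T$ rounds is given by an explicit recursion. It is attained by devices that send their posterior mean, corrected by one gradient.
2) With unlimited rounds, the optimal error is the largest value that no single device can improve by globally minimizing its own part of the replica potential. Message passing stops at the largest stationary point of this potential, and pooling the data reaches its global minimum.
3) These three limits are different. In sparse learning, the samples of one device count by their Shannon information, and the samples of all other devices count only by half their Fisher information.
\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{dge} devices sense more data than their links can carry. Federated learning (FL) therefore keeps samples on the devices and exchanges vectors of the size of the model \cite{McMahan}. Liang, Chen, and Jiang \cite{Liang} study FL with integrated sensing, communication, and computation, where datasets grow from round to round and parameters cross a noisy channel. They compare FedAVG, which takes many local steps, with FedSGD, which takes one, through upper bounds on their convergence.

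Behind this comparison lies a more basic question. Given a sensing schedule and a number of rounds, what is the smallest error that \emph{any} use of local computation can achieve? We answer it for high-dimensional generalized linear models.

\subsection{Related work}
The benefit of local steps has been studied through worst-case rates \cite{Woodworth,Patel}. Arjevani and Shamir \cite{AS} bound the number of rounds under a structural assumption on the algorithm, and ask for multi-round bounds without it. Unconditional lower bounds for distributed and memory-limited estimation appear in \cite{Braverman,Dudeja,Pensia}. They give orders of magnitude and do not identify the limiting error.

Exact errors are known in the centralized setting. Barbier \emph{et al.} \cite{Barbier} proved that the Bayes error is the global minimizer of a replica potential. Approximate message passing (AMP) may stop at another stationary point. AMP is optimal among first-order methods with a bounded number of iterations \cite{CMW,MW} and, in spiked matrix models, among low-degree polynomials \cite{Fu}. These results restrict computation, whereas we restrict only communication, and in our setting AMP is not optimal.

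Our protocol follows the idea of exchanging extrinsic information, known from turbo decoding \cite{tenBrink} and expectation propagation \cite{Minka,FedEP}. The proofs borrow Stein's method for cavity fields \cite{Chatterjee}, decorrelation by weak side observations \cite{EAM}, the area theorem \cite{Measson}, and a noisy threshold from differential privacy \cite{Dwork}. The sparse limit follows \cite{RXZ}.

\subsection{Motivation and contribution}
A device with unlimited computation can search its whole posterior. Its error can therefore drop discontinuously when a message arrives, for example a hash that selects one of exponentially many candidates. Fixed-point equations alone cannot locate such jumps. We locate them by showing that all short messages are asymptotically no more informative than one Gaussian observation, which the devices can also produce. Our contributions are as follows.
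\begin{itemize}
\item \textbf{A sufficient protocol:} We give a protocol with $O(d\log\log d)$ bits per message. Given its transcript, any protocol with as many rounds and $o(d^2)$ bits adds only $o(d)$ information about the model (Lemma~\ref{L4}).
\item \textbf{Exact error:} We find the optimal error for every number of rounds and every sensing schedule (Theorem~\ref{T1}), and for unlimited interaction (Theorem~\ref{T2}). The local posteriors may undergo first-order phase transitions.
\item \textbf{A federated threshold:} For sparse models we obtain the sample threshold in closed form. It lies strictly between the information-theoretic and AMP thresholds (Corollary~\ref{C2}).
\end{itemize}

\section{System model}
This section describes the data, the protocols, and the performance measure. Limits are taken as $d\to\infty$ with all other parameters fixed. Logarithms are natural.

\subsection{Sensing model}
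There are $N$ devices and a server. The unknown model $\theta\in\mathbb{R}^d$ has i.i.d.\ entries distributed as $\Theta$, with $\rho=\E\Theta^2$. A sample $(x,y)$ of device $n$ is generated by
\begin{equation}\label{model}
x\sim\N(0,I_d),\qquad z=x^\top\theta/\sqrt d,\qquad w=z+\sigma\xi,\qquad y\sim P_n(\cdot\mid w),
\end{equation}
where $\xi\sim\N(0,1)$ and $P_n$ is an arbitrary Markov kernel on $\mathbb{R}$. This covers linear and probit regression, quantized sensors, and phase retrieval with noise before the modulus. By round $t$, device $n$ has sensed $\lfloor\alpha_{n,t}d\rfloor$ samples, where $0<\alpha_{n,1}\le\alpha_{n,2}\le\cdots$. We collect them in a matrix $X_{n,t}$ and a vector $y_{n,t}$.

A \emph{Gaussian observation of strength $s$} is the value at time $s$ of a path $Y(s)=s\theta+\mathsf{B}(s)$, where $\mathsf B$ is a standard Brownian motion. Its holder can sample the earlier part of the path. Device $n$ has side information $Y_n(\lambda)$, which may be viewed as a weak initial model. All samples and side observations are independent given $\theta$.

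\subsection{Communication and computation model}
In each round, all devices simultaneously broadcast binary messages. A message is an arbitrary function of the sender's current data and all earlier messages. Finally, the server computes $\hat\theta$ from the transcript. The distributions in \eqref{model} are known to everyone, and computation is free. The only constraint is that the transcript has $o(d^2)$ bits. For comparison, the raw data consist of $\Theta(d^2)$ real numbers.

Let $\err(\hat\theta)=\|\hat\theta-\theta\|^2/d$. We denote by $\mathcal E_T$ the infimum of $\liminf_d\E\err(\hat\theta)$ over all sequences of $T$-round protocols. We define $\mathcal E_\infty$ in the same way, with no limit on the number of rounds and with $\alpha_{n,t}=\alpha_n$. Our upper bounds also hold for the $\limsup$. By fixing random seeds and clipping, we may assume that protocols are deterministic and that estimates have bounded entries.

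\section{Error analysis and performance evaluation}
We first introduce the scalar quantities that describe the answer. We then treat a fixed and an unlimited number of rounds, and discuss the consequences.

\subsection{Assumptions and preliminaries}
\textbf{Assumption 1 (Bounded prior).} $\Theta$ is bounded and not constant.

\textbf{Assumption 2 (Sensing noise).} $\sigma>0$.

Let $I_0(s)$ and $\mmse(s)$ be the mutual information and the minimum mean squared error of $\Theta$ under a Gaussian observation of strength $s$. For $v\in[0,\rho]$, consider the scalar model
\begin{equation}\label{scalar}
\omega\sim\N(0,\rho-v),\qquad z\sim\N(\omega,v),\qquad w=z+\sigma\xi,\qquad y\sim P_n(\cdot\mid w).
\end{equation}
Put $g(\omega,y)=\E[\xi\mid\omega,y]/\sigma$, and define
\begin{equation}
R(v)=\sup_{s\ge0}\{I_0(s)-sv/2\},\qquad C_n(v)=I(z;y\mid\omega),\qquad J_n(v)=\E\,g(\omega,y)^2 .
\end{equation}
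Thus $C_n$ is the Shannon information of one sample, and $J_n$ is its Fisher information about $\omega$. Appendix~\ref{AppA} shows that $C_n'=J_n/2$ and $-4/\sigma^4\le J_n'\le0$, with $J_n'$ continuous on $(0,\rho)$. For $v>0$ it also shows that
\begin{equation}\label{phi}
\varphi_{n,v}\big(\omega+v\,g(\omega,y),\,y\big)=g(\omega,y)
\end{equation}
defines a function that is Lipschitz in its first argument, uniformly in $y$. For linear regression, $\varphi_{n,v}(z,y)=(y-z)/\sigma^2$.

The \emph{local potential} of device $n$ is the function minimized in
\begin{equation}\label{local}
\I_n(s;\alpha)=\min_{v\in[0,\rho]}\{R(v)+\alpha C_n(v)+sv/2\}.
\end{equation}
Let $V_n(s;\alpha)$ be its largest minimizer. It is nonincreasing in $s$ and $\alpha$. The function $\I_n$ is concave in $s$, with left derivative $V_n/2$. Since $R'=-\mmse^{-1}/2$ on $(0,\Var\Theta]$, every minimizer for $s>0$ is positive and satisfies
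\begin{equation}\label{stat}
v=\mmse\big(s+\alpha J_n(v)\big).
\end{equation}

For a collection $\F$ of observations, let $\imath(\F)=\log\frac{dP_{\theta\mid\F}}{dP_\theta}(\theta)$ be its information density. If $\F\subset\F'$, then $\E e^{\imath(\F)-\imath(\F')}\le1$. Hence
\begin{equation}\label{mono}
\imath(\F')\ge\imath(\F)-O_P(1),\qquad \E|\imath(\F')-\imath(\F)|\le I(\theta;\F'\mid\F)+2 .
\end{equation}

The first lemma adds side information and concentration to the formula of \cite{Barbier}.

\begin{lemma}\label{L1}
If $\F$ consists of $\lfloor\alpha d\rfloor$ samples of device $n$ and a Gaussian observation of strength $s$, then $\imath(\F)/d\to\I_n(s;\alpha)$ in $L^1$.
\end{lemma}

The second lemma converts information into error. It also shows that a device learns no more from a transcript than the server does.

\begin{lemma}\label{L2}
(a) Let $Y(\mu)$ be a fresh Gaussian observation, with $\mu>0$. Suppose that $\imath(\F,Y(\mu))-\imath(\F)\ge\mu vd/2-o_P(d)$. If $\F'\supset\F$ and $\imath(\F')\le\imath(\F)+\epsilon d+o_P(d)$, then every $\F'$-measurable estimate has error at least $v-2\epsilon/\mu-o_P(1)$.

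(b) Let $M$ and $U$ be transcripts of two protocols run on the same data, and let $D_n$ be the data of device $n$. If $U^l$ denotes the first $l$ bits of $U$, then uniformly in $l$,
\[
\imath(D_n,M,U^l)-\imath(D_n,M)\le\imath(M,U^l)-\imath(M)+O_P(1).
\]
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{AppA}.
\end{proof}

We next describe what short messages can carry. Suppose that device $k$ holds data $D_k=(X_k,y_k,Y_k)$, with $\lfloor\alpha_kd\rfloor$ samples and side information of strength $\lambda$. Let $\Pi$ be a transcript of $o(d^2)$ bits. Let $\Pi^k$ be either $\Pi$, or $\Pi$ without the other devices' messages of the last round. The \emph{view} of device $k$ is $\F_k=(D_k,\Pi^k)$. For $v>0$ and $\hat\theta_k=\E[\theta\mid\F_k]$, define its \emph{field}
\begin{equation}\label{field}
h_k=Y_k+\alpha_kJ_k(v)\,\hat\theta_k+\frac1{\sqrt d}X_k^\top\varphi_{k,v}\Big(\frac{X_k\hat\theta_k}{\sqrt d},\,y_k\Big).
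\end{equation}
The last term is the negative gradient of an empirical loss at $\hat\theta_k$. Define also the score $\Sigma_k=Y_k-\lambda\theta+X_k^\top\xi_k/(\sigma\sqrt d)$.

For later use we allow a \emph{referee}, who sees $\theta$ and the bits sent so far, to stop the protocol. We require that, for a uniformly random $j$, replacing $\theta_j$ by $0$ in the referee's rule changes the conditional law of the stopping time by $o(1)$ in expected total variation.

\begin{lemma}\label{L3}
There are enlarged views $\F_k^+\supset\F_k$, with $I(\theta;\F_k^+\mid\F_k)=o(d)$, for which the random variables
\[
v_k=\min\{\rho,\err(\E[\theta\mid\F_k^+])\},\qquad s_k=\lambda+\alpha_kJ_k(v_k),\qquad s=\textstyle\sum_ks_k
\]
have the following properties.
\begin{enumerate}
\item[(i)] $v_n\ge\mmse(s)-o_P(1)$ for every $n$.
\item[(ii)] $I(\theta;\Pi)\le d\,\E I_0(s)+o(d)$.
\item[(iii)] Suppose that $v_k$ and $\err(\hat\theta_k)$ both tend in probability to a constant $\bar v_k>0$. Form $h_k$ with $v=\bar v_k$, and put $r_k=\Sigma_k-h_k+(\lambda+\alpha_kJ_k(\bar v_k))\theta$. Let $j,j'$ be drawn using $\Pi$ and fresh randomness, each uniform given $\Pi$, with $\PP(j=j')\to0$. In every subsequential limit in law, the $2N$ variables $r_{k,j},r_{k,j'}$ are independent centered Gaussians with variances $\alpha_k(\sigma^{-2}-J_k(\bar v_k))$. They are independent of the entries $j,j'$ of $\theta,h_1,\dots,h_N$, taken jointly with any tight function of $(\Pi,j,j')$.
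\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

\subsection{Error analysis for a fixed number of rounds}
Starting from $s_{n,0}=0$, define
\begin{equation}\label{rec}
v_{n,t}=V_n\Big(\lambda+\sum_{k\ne n}s_{k,t-1};\,\alpha_{n,t}\Big),\qquad
s_{n,t}=\lambda+\alpha_{n,t}J_n(v_{n,t}),\qquad
e_t(\lambda)=\mmse\Big(\sum_ns_{n,t}\Big).
\end{equation}
By monotonicity, $s_{n,t}$ is nondecreasing in $t$ and $\lambda$.

Our protocol releases the side information gradually. Choose $0=\lambda_0<\lambda_1<\dots<\lambda_T$, and use $\lambda_t$ in place of $\lambda$ in step $t$ of \eqref{rec}. Call this schedule \emph{admissible} if each $V_n(\cdot;\alpha_{n,t})$ is continuous where it is evaluated. Each $\lambda_t$ must avoid only a countable set, so every open interval contains an admissible choice of $\lambda_1,\dots,\lambda_T$. Let $D_{n,t}$ consist of $X_{n,t}$, $y_{n,t}$, and the path $Y_n$ up to time $\lambda_t$. In round $t$ of the \emph{posterior protocol}, device $n$ takes three steps.
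\begin{itemize}
\item[(1)] \textbf{Local inference:} It computes $\E[\theta\mid D_{n,t},M_{<t}]$, where $M_{<t}$ is the transcript so far.
\item[(2)] \textbf{Gradient correction:} It forms the field $h_{n,t}$ by \eqref{field}, with $v=v_{n,t}$.
\item[(3)] \textbf{Broadcast:} It sends $M_{n,t}$, an entrywise quantization of $h_{n,t}-h_{n,t-1}$, where $h_{n,0}=0$.
\end{itemize}

\begin{lemma}\label{L4}
For an admissible schedule, there are quantizers with at most $\log d$ levels such that the following holds for each $t\le T$.
\begin{enumerate}
\item[(a)] Let $D\supset D_{n,t}$ be data of device $n$, with $\lfloor\alpha d\rfloor$ samples and side information of strength $\mu$. Then $\imath(D,M_{\le t})/d\to\I_n(\mu+\sum_{k\ne n}s_{k,t};\alpha)$ in $L^1$. Likewise, $\imath(M_{\le t},Y(\mu))/d\to I_0(\mu+\sum_ks_{k,t})$ for a fresh $Y$ and every $\mu\ge0$.
\item[(b)] From $M_{\le t}$, the server attains the limiting error $\mmse(\sum_ks_{k,t})$.
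\item[(c)] Let $U$ be the transcript of any $t$-round protocol with $o(d^2)$ bits in which device $n$ uses $D_{n,t'}$ in round $t'$. Then $I(\theta;U\mid M_{\le t})=o(d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppC}.
\end{proof}

\begin{theorem}\label{T1}
Under Assumptions 1 and 2, for every $T$, every sensing schedule, and every $\lambda>0$,
\[
e_T(\lambda+)\le\mathcal E_T\le e_T(\lambda-).
\]
In particular, $\mathcal E_T=e_T(\lambda)$ for all but countably many $\lambda$. The lower bound also holds for $\lambda=0$.
\end{theorem}
\begin{proof}
Take an admissible schedule in $(\lambda-\delta,\lambda)$. Lemma~\ref{L4}(b) and monotonicity give $\mathcal E_T\le e_T(\lambda-\delta)$.

For the converse, take an admissible schedule in $(\lambda,\lambda+\delta)$ and give the devices the extra side information. Run the posterior protocol beside an arbitrary protocol with transcript $U$. By Lemma~\ref{L4}(c) and \eqref{mono}, $\imath(M_{\le T},U)=\imath(M_{\le T})+o_P(d)$. By Lemma~\ref{L4}(a) and the concavity of $I_0$, Lemma~\ref{L2}(a) applies with $v=\mmse(\mu+\sum_ks_{k,T})$ and $\epsilon=0$. Letting $\mu\to0$ gives $\mathcal E_T\ge e_T(\lambda+\delta)$. Now let $\delta\to0$.
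\end{proof}

\subsection{Error analysis for unlimited interaction}
Let $\alpha_{n,t}=\alpha_n$. Call $v$ an \emph{equilibrium} if
\begin{equation}\label{eq}
v\in\arg\min_{u\in[0,\rho]}\Big\{R(u)+\alpha_nC_n(u)+\frac u2\Big(N\lambda+\sum_{k\ne n}\alpha_kJ_k(v)\Big)\Big\}\qquad\text{for every }n.
\end{equation}
The recursion \eqref{rec} converges monotonically. By \eqref{stat}, all $v_{n,t}$ tend to $e_\infty(\lambda)=\lim_te_t(\lambda)$, which is therefore an equilibrium. By induction, $v_{n,t}\ge v$ for every equilibrium $v$. Thus $e_\infty(\lambda)$ is the largest equilibrium.

Theorem~\ref{T1} does not cover a number of rounds that grows with $d$. The next theorem shows that such interaction gains nothing further.

\begin{theorem}\label{T2}
Under Assumptions 1 and 2, for every $\lambda>0$,
\[
e_\infty(\lambda+)\le\mathcal E_\infty\le e_\infty(\lambda-).
\]
In particular, for all but countably many $\lambda$, the optimal error of all protocols with $o(d^2)$ bits is the largest equilibrium. The lower bound also holds for $\lambda=0$.
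\end{theorem}
\begin{proof}
See Appendix~\ref{AppD}.
\end{proof}

\subsection{Performance analysis and discussion}

\subsubsection{The value of local computation}
The replica potential of the pooled data is
\[
\Phi(v)=R(v)+\sum_k\alpha_kC_k(v)+N\lambda v/2 .
\]
Its stationary points are the fixed points of $\Psi(v)=\mmse(N\lambda+\sum_k\alpha_kJ_k(v))$. The largest one, $e_{\rm AMP}$, is the limiting error of Bayes AMP. Under the regularity conditions of \cite{CMW}, no first-order method with a bounded number of iterations does better. The largest global minimizer, $e_{\rm pool}$, is the Bayes error of the pooled data when the minimizer is unique. In \eqref{eq}, device $n$ keeps its own term of $\Phi$ and sees only the tangent lines of the other devices' terms.

\begin{corollary}\label{C1}
For $\lambda>0$, we have $e_{\rm pool}\le e_\infty\le e_{\rm AMP}$. If $4\alpha_n\E\Theta^4<\sigma^4$ for all $n$, then $e_\infty=e_{\rm AMP}$.
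\end{corollary}
\begin{proof}
Each $C_k$ is concave and lies below its tangents, so a global minimizer of $\Phi$ is an equilibrium. By \eqref{stat}, an equilibrium is a fixed point of $\Psi$. Since $|\mmse'|\le\E\Theta^4$, the last hypothesis makes the right side of \eqref{stat} a contraction in $v$. Every fixed point of $\Psi$ is then an equilibrium.
\end{proof}

\subsubsection{Sparse models and heterogeneous sensors}
The three errors have different thresholds.

\begin{corollary}\label{C2}
Let $\Theta=p^{-1/2}$ with probability $p$, and $\Theta=0$ otherwise. Put $H=p\log(1/p)$, let $\alpha_n=b_nH$ with fixed $b_n>0$, and let $0<\lambda=o(H)$ as $p\to0$. Define
\begin{equation}\label{kappa}
\kappa=\max_n\Big\{b_nC_n(1)+\frac12\sum_{k\ne n}b_kJ_k(1)\Big\}.
\end{equation}
If $\kappa>1$, then $\mathcal E_2\to0$ as $p\to0$. If $\kappa<1$, then $\mathcal E_\infty\to1$, which is the error of the zero estimate. For $e_{\rm pool}$ the corresponding threshold is $\sum_kb_kC_k(1)=1$, and for $e_{\rm AMP}$ it is $\frac12\sum_kb_kJ_k(1)=1$.
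\end{corollary}
\begin{proof}
We first recall from \cite{RXZ} why $I_0(2Hu)/H\to\min\{u,1\}$. The upper bound follows from $I_0(s)\le s/2$ and from the entropy of $\Theta$. For $u>1$, thresholding at $\sqrt{2\log(1/p)}$ noise deviations detects a nonzero entry with probability $1-o(1)$, and its false-alarm probability is at most $p$. This gives $I_0(2Hu)\ge(1-o(1))H$, and concavity handles $u\le1$. Consequently $R(v)/H\to1-v$ uniformly, and $\mmse(2Hu)\to\mathbf 1\{u<1\}$ for $u\neq1$.

Up to a uniform $o(1)$, the local potential divided by $H$ is therefore concave. Its value is $1$ at $v=0$ and $b_nC_n(1)+s/(2H)$ at $v=1$. Its minimizers approach the endpoint with the smaller value.

Suppose that $\kappa>1$, and let $n$ attain the maximum. Since $s_{k,1}\ge\alpha_kJ_k(1)$, we get $v_{n,2}\to0$, and $e_2\le v_{n,2}$ by \eqref{stat}. Suppose that $\kappa<1$, and fix a small $\delta>0$. For small $p$, induction gives $v_{n,t}\ge1-\delta$ for all $n$ and $t$. Both conclusions also hold for $\lambda/2$ and $2\lambda$, so the theorems apply. The same endpoint comparison for $\Phi$, and the limit of $\mmse$, give the other two thresholds.
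\end{proof}

Since $C_k(1)=\frac12\int_0^1J_k$, we have $C_k(1)>J_k(1)/2$ whenever $J_k$ is not constant. For $N\ge2$ such devices, the three thresholds are distinct.

\subsubsection{Sensing schedule}
The schedule enters \eqref{rec} only through the cumulative sizes $\alpha_{n,t}$. An early sample lowers $v_{n,t}$, which raises the Fisher information that the other devices extract in the next round. The recursion gives the exact size of this effect.

\subsubsection{Communication errors}
The lower bounds cover over-the-air aggregation. Consider $o(d^2/\log d)$ uses of a Gaussian multiple-access channel with unit noise and input amplitudes polynomial in $d$. Rounding the inputs to precision $d^{-2}$ changes the output law by $o(1)$ in relative entropy. The scheme can thus be simulated with $o(d^2)$ bits. Conversely, at any fixed signal-to-noise ratio, a channel code carries a round of the posterior protocol in $O(d\log\log d)$ channel uses.

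\section{Numerical results}
This section evaluates \eqref{kappa}; no simulation is involved. Consider linear regression with $\mathsf{snr}=\sigma^{-2}$ and $N$ devices of equal size. Then $C_n(1)=\frac12\log(1+\mathsf{snr})$ and $J_n(1)=\mathsf{snr}/(1+\mathsf{snr})$. With $k=pd$ nonzero entries, the threshold for the total number of samples is
\[
m^*=\frac{2k\log(d/k)}{\frac1N\log(1+\mathsf{snr})+\big(1-\frac1N\big)\frac{\mathsf{snr}}{1+\mathsf{snr}}}.
\]
Table~\ref{tab} compares it with the alternatives. With five devices, the optimal protocol needs about $42\%$ fewer samples than AMP, and about $46\%$ fewer than devices working alone.

\begin{table}[h]
\centering
\caption{Total sample thresholds in units of $k\log(d/k)$, for $\mathsf{snr}=100$}\label{tab}
\begin{tabular}{c|cccc}
$N$ & Pooled data & Optimal FL & AMP & Devices working alone\\\hline
2 & 0.43 & 0.71 & 2.02 & 0.87\\
5 & 0.43 & 1.17 & 2.02 & 2.17\\
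10 & 0.43 & 1.48 & 2.02 & 4.33
\end{tabular}
\end{table}

\section{Conclusion}
We determined the optimal error of FL with unlimited local computation and subquadratic communication, for any number of rounds. Local computation lets a device cross a barrier in its own potential. Crossing a barrier that requires the samples of several devices takes $\Omega(d^2)$ bits. The results assume Gaussian features, a known i.i.d.\ prior, and sensing noise, and achievability uses weak side information. The local posterior mean may take exponential time to compute. Correlated features and multi-layer models are not covered.

\appendices
\section{Scalar facts and proofs of Lemmas 1 and 2}\label{AppA}
We use two identities from \cite{GSV,GWSV,EAM}. Let a vector with finite fourth moments be observed in Gaussian noise with strength $s$, possibly together with other observations that are independent of that noise. Its mutual information $I$ with the observations and its posterior covariance satisfy
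\begin{equation}\label{immse}
\partial_sI=\tfrac12\E\operatorname{tr}\Cov,\qquad\partial_s\E\operatorname{tr}\Cov=-\E\|\Cov\|_F^2 .
\end{equation}

\emph{1) Scalar facts:} Put $\tau=v+\sigma^2$. In \eqref{scalar}, $\omega$ is equivalent to a Gaussian observation of $w$ with strength $1/\tau-1/(\rho+\sigma^2)$. Let $\nu=\Var(w\mid\omega,y)$. Since $g=\E[w-\omega\mid\omega,y]/\tau$, we have $J_n=(\tau-\E\nu)/\tau^2$. Also $C_n=I(z;y)-I(w;\omega)+I(w;\omega\mid y)$. Thus \eqref{immse} gives
\[
C_n'=J_n/2,\qquad J_n'=-\E(\tau-\nu)^2/\tau^4 .
\]
The bound on $J_n'$ follows from $\E\nu^2\le\E(w-\omega)^4=3\tau^2$.

The map $\omega\mapsto\omega+vg=\E[z\mid\omega,y]$ has derivative $\Var(z\mid\omega,y)/v\ge\Var(z\mid\omega,w)/v=\sigma^2/\tau$. It is therefore a bijection with a Lipschitz inverse, which justifies \eqref{phi}.

\emph{2) The mean in Lemma~\ref{L1}:} We use the following case of \cite[Theorem~1 and Corollary~1]{Barbier}. Let the prior satisfy Assumption~1, let the features be standard Gaussian, and let the labels take finitely many values with probabilities continuous in $z$. Then
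\[
I(\theta;X,y)/d\to\min_{v\in[0,\rho]}\{R(v)+\alpha C(v)\},\qquad C(v)=I(z;y\mid\omega).
\]
The almost-everywhere continuity required there holds for inverse-distribution sampling of the label.

For general labels, take a finite partition with cells $[y]$, and let $\bar P$ be the law of $y$ in \eqref{scalar}. The information lost per sample is at most $\E D(P_{y\mid z,[y]}\|\bar P_{y\mid[y]})$. The divergence is $O(1+z^2)$ by data processing from $w$, and it vanishes pointwise as the partition is refined. Also $C$ converges uniformly, by Dini's theorem. So the formula holds for every kernel in \eqref{model}.

To include $Y(s)$, add $\alpha'd$ linear samples with noise variance $\alpha'/s$. They fit the formula as a label channel with a randomly chosen, revealed type. The fluctuations of the type counts cost $o(d)$ information. The new samples add $\frac{\alpha'}2\log(1+sv/\alpha')$ to the potential, and this tends to $sv/2$ as $\alpha'\to\infty$. With exponentially high probability, their precision matrix lies between $s(1\pm O(\alpha'^{-1/2}))I_d$. As an experiment, they then lie between Gaussian observations of these two strengths. By \eqref{immse}, letting $\alpha'\to\infty$ gives $\E\imath(\F)/d\to\I_n(s;\alpha)$.

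\emph{3) Concentration in Lemma~\ref{L1}:} Fix $\theta$ in a bounded cube containing the support, and write $\imath=\log(dP_{\F\mid\theta}/dP_\F)$. Removing one sample reduces $\imath$ by
\[
\Delta=-\log\E'\big[P(y\mid z')/P(y\mid z)\big].
\]
Here $z'=x^\top\theta'/\sqrt d$, and $\E'$ averages $\theta'$ over the posterior without that sample. We have $\E e^{-\Delta}=1$. With $\chi=(z'-z)/\sigma$, the ratio equals $\E[e^{\chi\xi-\chi^2/2}\mid z,y]$. Jensen's inequality gives $\Delta\le\E'[\chi^2/2-\chi\E(\xi\mid z,y)]$. Hence $\E[\Delta^2\mid\theta]=O(1)$. The same holds for one coordinate of $Y$. The Efron--Stein inequality gives $\Var(\imath\mid\theta)=O(d)$, uniformly in $\theta$.

The gradient of $\E[\imath\mid\theta]$ is the covariance of $\imath$ with the score. The Fisher information matrix has norm $O(1)$, so this gradient has norm $O(\sqrt d)$. The function $\E[\imath\mid\theta]$ is symmetric in the entries of $\theta$, and two independent copies of $\theta$ are at expected distance $o(\sqrt d)$ after sorting. So $\E[\imath\mid\theta]$ is within $o(d)$ of its mean in $L^1$.

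\emph{4) Proof of Lemma~\ref{L2}(a):} Write $Y=Y(\mu)$, and let $p_\vartheta$ be its density when the model is $\vartheta$. By \eqref{mono}, $\imath(\F',Y)-\imath(\F')\ge(\mu v/2-\epsilon)d-o_P(d)$. The ratio $p_{\hat\theta}(Y)/p(Y\mid\F')$ has mean one. Therefore
\[
\imath(\F',Y)-\imath(\F')=\log\frac{p_\theta(Y)}{p(Y\mid\F')}\le\log\frac{p_\theta(Y)}{p_{\hat\theta}(Y)}+O_P(1)=\frac\mu2\|\theta-\hat\theta\|^2+o_P(d).
\]

\emph{5) Proof of Lemma~\ref{L2}(b):} The indicator of a transcript is a product of functions of the individual datasets. Hence the datasets are independent given $\theta$ and the transcript. Let $\PP_l$ denote the probability of the observed $l$th bit, conditionally on $(M,U^{l-1})$. The exponential of the left side minus the two information densities on the right is
\[
\prod_{\text{bits of }n}\frac{\PP_l(\cdot)}{\PP_l(\cdot\mid\theta)}\ \prod_{\text{other bits}}\frac{\PP_l(\cdot)}{\PP_l(\cdot\mid D_n)} .
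\]
Each product is a nonnegative supermartingale in its own filtration and starts at one. So its maximum is $O_P(1)$.

\section{Proof of Lemma 3}\label{AppB}
The plan is to reveal a small part of the noise, which makes the transcript a smooth function of the features, and then to integrate by parts. We drop the device index when only one device is involved.

\emph{1) The enlarged view:} Let $B$ be the number of bits, and put $\eta=((B+d)/d^2)^{1/4}\to0$. With standard Gaussian $W'$ and $\xi'$, realize the noise vector as
\[
\sigma\xi=\sqrt{\eta/d}\,W'\theta+(\sigma^2-\eta\|\theta\|^2/d)^{1/2}\xi' .
\]
Put $A=X+\sqrt\eta\,W'$ and $\eta'=\eta(1+\eta)$. Then $(1+\eta)X=A+\sqrt{\eta'}\,W$, where $W$ is standard Gaussian and independent of $(A,\theta,w)$. Let $Z$ be a Gaussian observation of the vector $(\theta,w)$, with strength at most $\eta$. Set $\F^+=(\F,A,Z)$. The added information is at most $I(W';w\mid\theta,X)+I(\theta,w;Z)=O(\eta d)$.

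Replace the variance $\sigma^2-\eta\|\theta\|^2/d$ by the constant $\sigma^2-\eta\rho$. This changes the joint law by $O(\eta^2)$ in relative entropy. It therefore changes neither limits in law nor limiting estimation errors, and it moves posterior means of $\theta$ by $o_P(\sqrt d)$. We work in this modified model, where $w=A\theta/\sqrt d+(\sigma^2-\eta\rho)^{1/2}\xi'$. To lighten notation, we again write $\sigma$ and $\xi$ for its noise level and noise vector. They differ from the original ones by $o(1)$ and $o_P(\sqrt d)$.

Let $\br\cdot$ be the posterior expectation over $(\theta,w)$ given $\F^+$. By the product form of transcripts, this posterior is proportional to $e^{-\|\xi\|^2/2}$ times a measure that depends only on $(y,Y,Z,\Pi^k)$. Here $\xi=(w-A\theta/\sqrt d)/\sigma$. Integrating the second identity in \eqref{immse}, we can choose the strength of $Z$ so that
\begin{equation}\label{pin}
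\E\|\Cov(\theta,w\mid\F^+)\|_F^2=O(d/\eta).
\end{equation}

Let $\mathcal R$ contain $(\theta,w,y,Y,Z,\Pi^k)$, all variables of the other devices, and any random indices or fresh observations of $\theta$. It determines $\Pi$. Given $\mathcal R$, the matrix $A$ has density proportional to
\begin{equation}\label{dens}
K(A)\exp\big(-\|A\|_F^2/(2+2\eta)-\|\xi\|^2/2\big).
\end{equation}
Here $K(A)$ is the probability, over $W$, that the device sends the bits attributed to it in $\Pi^k$. A referee contributes only a factor that is free of $A$.

Let $\Gamma=\nabla\log K=\E[W\mid A,y,Y,\Pi^k]/\sqrt{\eta'}$. A Gaussian change of measure and Jensen's inequality give $1\ge K(A+\eta'\Gamma)\ge K(A)e^{\eta'\|\Gamma\|_F^2/2}$. Moreover, $\E[1/K]$ is at most the number of transcripts. Thus
\begin{equation}\label{gamma}
\E\|\Gamma\|_F^2=O((B+1)/\eta),\qquad\E\|\Gamma\|_{\rm op}^2\le\E\|W\|_{\rm op}^2/\eta'=O(d/\eta).
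\end{equation}

\emph{2) Integration by parts:} Let $a$ be a uniformly random row or column of $A$. We treat both cases together, with the notation
\[
\begin{array}{c|cccc}
 & u & \beta & S & \varrho\\\hline
\text{row }i & \theta/\sqrt d & \xi_i/\sigma & 0 & \rho-\|\br u\|^2\\
\text{column }j & \xi/(\sigma\sqrt d) & \theta_j & \alpha/\sigma^2 & S-\|\br u\|^2
\end{array}
\]
Put $\zeta=a\cdot u$, $e=u-\br u$, and $\omega=\br\zeta+(S-\varrho)\br\beta$. Derivatives are taken in $a$, with $\mathcal R$ and the rest of $A$ fixed. In both cases,
\[
\nabla(-\|\xi\|^2/2)=\beta u,\qquad\operatorname{div}u=-(S+o(1))\beta .
\]
The variables $\zeta$, $\beta$, and $\|u\|$ have bounded moments of all orders. The same holds for an independent posterior draw, which we mark by a prime.

The vector $u$ is an $\F^+$-measurable linear image of $(\theta,w)$. Hence $\|\Cov u\|_F\le O(1+\|A\|_{\rm op}^2/d)\,\|\Cov(\theta,w)\|_F/d$. By \eqref{pin} and the concentration of $\|u\|^2$,
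\begin{equation}\label{overlap}
u'\cdot e\to0,\qquad\br u\cdot e\to0,\qquad u\cdot e-\varrho\to0
\end{equation}
in every $L^p$. In particular, the row value of $\varrho$ equals $v_k+o_P(1)$.

Let $\Gamma_a$ be the row or column of $\Gamma$ that corresponds to $a$. The sum of $\br{(\Gamma_a\cdot e)^2}$ over all rows, or all columns, is at most $\|\Gamma\|_{\rm op}\|\Gamma\|_F\|\Cov u\|_F$. By H\"older's inequality, \eqref{pin}, and \eqref{gamma},
\begin{equation}\label{small}
(\E|\Gamma_a\cdot e|)^2=O\big(\sqrt{B+1}\,d^{-1}\eta^{-3/2}\big)=O(\sqrt\eta).
\end{equation}
This estimate is the reason for the budget $B=o(d^2)$.

Call a variable \emph{slow} if its derivative $\partial_e$ in the direction $e$ tends to zero in $L^2$. All $\mathcal R$-measurable variables are slow. For a function $f$ of $(A,\theta,w)$,
\[
\partial_e\br f=\br{e\cdot\nabla f'}+\br{(f'-\br f)\,\beta'\,u'\cdot e},
\]
where the brackets average the primed draw. By \eqref{overlap}, the variables $\br\zeta$, $\br\beta$, $\|\br\theta\|^2/d$, $\|\br\xi\|^2/d$, and $\omega$ are slow. In the column case, $\|\partial_eu\|=O(\|e\|/d)$. So the variables $\zeta$ and $\omega$ of a different column are slow too. On the other hand, $\partial_e\zeta=\varrho+o(1)$, and
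\[
\operatorname{div}e=\operatorname{div}u-\br{\operatorname{div}u}-\br{\beta\,u\cdot e}=-S(\beta-\br\beta)-\varrho\br\beta+o(1).
\]

Let $\phi$ be a compactly supported $C^1$ function of $\zeta$ and finitely many slow variables. Integration by parts in \eqref{dens} gives
\[
\frac{\E[(a\cdot e)\phi]}{1+\eta}=\E\big[\partial_e\phi+\phi\,(\operatorname{div}e+\beta\,u\cdot e+\Gamma_a\cdot e)\big].
\]
Since $a\cdot e=\zeta-\br\zeta$, the estimates above yield
\begin{equation}\label{stein}
\E\big[(\zeta+(S-\varrho)\beta-\omega)\,\phi-\varrho\,\partial_\zeta\phi\big]\to0 .
\end{equation}
We now pass to an arbitrary subsequence along which all the variables considered converge in law.

\emph{3) Rows:} Let $m$ be the number of samples. Let $(z,w,y,\omega,\hat\xi)$ be the limit of $(\zeta,w_i,y_i,\omega,\br{\xi_i})$. Let $Q=(v,q)$ be the limit of $(\varrho,\|\br\xi\|^2/m)$. The law of $(\zeta,w_i,y_i)$ converges in total variation to that of $(z,w,y)$ in \eqref{scalar}, so bounded measurable functions of these variables also pass to the limit. Their empirical distribution concentrates, so $(z,w,y)$ is independent of $Q$.

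Condition on $(y,\omega,\hat\xi,Q)$. By \eqref{stein}, the law of $z$ given $w$ is $\N(\omega,v)$ tilted by $e^{-(w-z)^2/2\sigma^2}$. The law of $w$ given $z$ is its law given $(z,y)$ in \eqref{scalar}. Indeed, given $(\theta,A)$, the variable $w_i$ affects $\F^+$ only through $y_i$ and one coordinate of $Z$, whose strength vanishes. These two conditional laws have positive densities, so they determine the joint law. Thus $(z,w)$ has the posterior law of \eqref{scalar} given $(\omega,y)$. (If $v=0$, then \eqref{stein} says that $z=\omega$, and the same conclusion holds.) The conditioning variables are limits of $\F^+$-measurable ones, so $\hat\xi=\sigma g(\omega,y)$.

To find the law of $\omega$, let $L(z,y)>0$ be the density of $P_{y\mid z}$ with respect to the law of $y$. Reweight the limit by $1/L$. Under the new law, $z\sim\N(0,\rho)$ is independent of $(y,Q)$, and $z-\omega\sim\N(0,v)$ given $(\omega,y,Q)$. Dividing characteristic functions shows that $\omega\sim\N(0,\rho-v)$ given $(y,Q)$. After undoing the reweighting, the limit given $Q$ is exactly \eqref{scalar}. Hence $q=\E[\hat\xi^2\mid Q]=\sigma^2J(v)$, that is,
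\begin{equation}\label{row}
\|\br\xi\|^2/(\sigma^2d)=\alpha_kJ_k(v_k)+o_P(1).
\end{equation}

Now assume the hypotheses of (iii). Since $\br\zeta=\omega+\varrho\br{\xi_i}/\sigma$, definition \eqref{phi} gives $\br{\xi_i}/\sigma-\varphi(\br\zeta,y_i)\to0$ in probability. Both terms have bounded fourth moments on the event that $\|\theta\|^2/d$ is near $\rho$. To see this for the second, use the Lipschitz property and the fact that $g$ has all moments. Therefore $\br\xi/\sigma=\varphi(A\br\theta/\sqrt d,y)+o_P(\sqrt d)$. The errors of $\br\theta$ and $\hat\theta_k$ have the same limit, so $\|\br\theta-\hat\theta_k\|=o_P(\sqrt d)$ by orthogonality. Also $\|A-X\|_{\rm op}=o_P(\sqrt d)$. Comparing with \eqref{field}, the column variables $\omega_{k,j}$ satisfy
\begin{equation}\label{match}
\sum_j(h_{k,j}-Y_{k,j}-\omega_{k,j})^2=o_P(d).
\end{equation}

\emph{4) Columns:} By \eqref{row}, the column variables satisfy $S_k-\varrho_k=\alpha_kJ_k(v_k)$ in the limit. By \eqref{stein}, the variable $\zeta_k+(S_k-\varrho_k)\theta_j-\omega_k$ is $\N(0,\varrho_k)$ given any finite family of slow variables that includes $(\theta_j,\omega_k,\varrho_k)$. This family may include the corresponding variables of the other devices and of a second column. Together with \eqref{match}, this proves (iii).

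For (i) and (ii), let $Y_0(\mu)$ be a fresh Gaussian observation. Let $f$ be the $j$th entry of either $\E[\theta\mid\F_n^+]$ or $\E[\theta\mid\Pi,Y_0(\mu)]$. Both choices are slow for every device. In the limit, write $\Theta$ for $\theta_j$, $Y$ for the sum of the $j$th entries of $Y_0,\dots,Y_N$, and $Q$ for $(v_1,\dots,v_N)$. Put $G_k=\zeta_k+S_k\Theta$. We have three facts.
\begin{itemize}
\item Given $(\Theta,Y,\omega,f,Q)$, the $G_k$ are independent $\N(\omega_k+\varrho_k\Theta,\varrho_k)$. This was just shown.
\item Given $(\Theta,Y,Q)$, the $G_k$ are independent $\N(S_k\Theta,S_k)$, and $(\Theta,Y)$ is independent of $Q$. This is the law of large numbers over the columns.
\item Given $(G,Y,\omega,f,Q)$, the law of $\Theta$ is the prior tilted by
\[
\exp\Big(\Theta\Big(Y+\sum_kG_k\Big)-\frac{\Theta^2}2\Big(\mu+N\lambda+\sum_kS_k\Big)\Big).
\]
\end{itemize}
For the third fact, condition on the other entries of $\theta$, all data, and all $A_k,w_k,Z_k$. Expanding $\|w_k-A_k\theta/\sqrt d\|^2$ in $\theta_j$ gives the stated tilt, and the contribution of $Z_k$ vanishes. Conditioning also on the referee's stopping time changes this law by $o(1)$, because that time can be coupled to one that does not use $\theta_j$.

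By Bayes' rule, the first and third facts show that $\Theta$, given $(Y,\omega,f,Q)$, has the prior law tilted by $\exp(\Theta(Y+\sum_k\omega_k)-\Theta^2(\mu+s)/2)$. Dividing characteristic functions in the first and second facts shows that, given $Q$, the sum $Y+\sum_k\omega_k$ is a Gaussian observation of strength $\mu+s$. Hence
\begin{equation}\label{col}
\E[(\Theta-f)^2\mid Q]\ge\mmse(\mu+s).
\end{equation}
For the first choice of $f$, the left side is $v_n$. Taking $\mu=0$ proves (i).

For (ii), return to the original model. The second choice of $f$ and \eqref{immse} give $I(\theta;Y_0(\mu)\mid\Pi)\ge d\,\E[I_0(\mu+s)-I_0(s)]-o(d)$. Therefore
\[
I(\theta;\Pi)=dI_0(\mu)-I(\theta;Y_0(\mu)\mid\Pi)+I(\theta;\Pi\mid Y_0(\mu))\le d\,\E I_0(s)+I(\theta;\Pi\mid Y_0(\mu))+o(d).
\]
The laws of all data under the models $\theta$ and $Y_0(\mu)/\mu$ have expected relative entropy $O(d/\mu)$. The stopping time has entropy $O(\log d)$. So $I(\theta;\Pi\mid Y_0(\mu))=O(d/\mu+\log d)$, and $\mu\to\infty$ proves (ii).

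\section{Proof of Lemma 4}\label{AppC}
Put $\delta_{k,t}=s_{k,t}-s_{k,t-1}>0$. Let $\tilde M_{k,t}$ be obtained by redrawing each entry of $M_{k,t}$ from $\N(0,\delta_{k,t})$, conditioned on its quantization cell. This does not change any information density. We prove by induction that (c) holds and that
\begin{equation}\label{KL}
\E D\big(P_{\tilde M_{k,t}\mid\theta,M_{<t}}\,\big\|\,\N(\delta_{k,t}\theta,\delta_{k,t}I_d)\big)=o(d)\qquad\text{for all }k.
\end{equation}

\emph{1) Consequences of \eqref{KL} up to round $t$:} For $k\ne n$, the message $M_{k,t}$ is independent of $D$ given $(\theta,M_{<t})$. The messages of device $n$ are determined by $D$ and the other messages. By the chain rule, the law of $\theta$, $D$, and the other devices' redrawn messages is within relative entropy $o(d)$ of an ideal law. In the ideal law, these messages are independent Gaussian observations. So the true and ideal information densities, evaluated on the true data, differ by $o(d)$ in $L^1$.

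The ideal density depends on the messages only through their sum. It is $O(\sqrt d)$-Lipschitz in that sum, since its gradient is $\theta$ minus a posterior mean. Apply Talagrand's inequality $W_2^2(P,\N(b,sI))\le2sD(P\|\N(b,sI))$ \cite{Talagrand} conditionally on $(\theta,D)$. It couples the true sum to an ideal one at mean squared distance $o(d)$. Lemma~\ref{L1} now gives the first part of (a).

The same argument with all messages and no samples gives the second part. It also gives (b), because the scalar posterior mean is Lipschitz and can be applied entrywise to the sum.

\emph{2) Local errors in round $t$:} Assume the claims up to round $t-1$; for $t=1$, use Lemma~\ref{L1} in place of (a). Let $\F=(D_{n,t},M_{<t})$. Part (a) gives the limiting mutual information for every strength $\mu\ge\lambda_{t-1}$ of the side information. These functions of $\mu$ are concave, and their limit is differentiable at the interior point $\lambda_t$. So their derivatives converge there. By \eqref{immse}, the expected error of $\E[\theta\mid\F]$ tends to $v_{n,t}$.

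Let $\F'\supset\F$ satisfy $\imath(\F')\le\imath(\F)+o_P(d)$. By Lemma~\ref{L2}(a) and admissibility, the error of $\E[\theta\mid\F']$ is at least $v_{n,t}-o_P(1)$. Its expectation is at most $v_{n,t}+o(1)$. So it tends to $v_{n,t}$ in probability.

By (c) for round $t-1$, Lemma~\ref{L2}(b), and \eqref{mono}, we may include in $\F'$ the first $t-1$ rounds of $U$ and the enlargement of Lemma~\ref{L3}. That lemma therefore applies with $\bar v_n=v_{n,t}$. For any quantizer in round $t$ with at most $\log d$ levels, it gives
\begin{equation}\label{upper}
I(\theta;M_{\le t},U)\le d\,I_0\Big(\sum_ks_{k,t}\Big)+o(d).
\end{equation}

\emph{3) The law of two entries:} Group the coordinates into classes on which all entries of $M_{<t}$ agree. There are at most $(\log d)^{NT}$ classes. Draw $j$ uniformly, and draw $j'$ uniformly from the class of $j$. Put $\Delta_k=h_{k,t}-h_{k,t-1}$. In the notation of Lemma~\ref{L3}(iii), with all round-$0$ terms zero,
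\[
(\Delta_k-\delta_{k,t}\theta)+r_{k,t}=r_{k,t-1}+(\Sigma_{k,t}-\Sigma_{k,t-1}).
\]
Consider the entries $j,j'$ for all $k$. Lemma~\ref{L3}(iii) for round $t-1$ applies to $r_{k,t-1}$, and the last term comes from fresh data. So the right side is asymptotically Gaussian, has independent components, and is independent of $(\theta_j,\theta_{j'})$.

The quantizers of earlier rounds become arbitrarily fine, so $h_{k,t-1}$ at these entries is asymptotically a function of $M_{<t}$. By Lemma~\ref{L3}(iii) for round $t$, the terms $r_{k,t}$ are then asymptotically independent of the entries of $\theta$ and $\Delta$. Divide characteristic functions. The $2N$ entries of $\Delta_k-\delta_{k,t}\theta$ are asymptotically independent $\N(0,\delta_{k,t})$ variables, independent of $(\theta_j,\theta_{j'})$.

\emph{4) From two entries to relative entropy:} Fix a finite quantizer. Let $\epsilon$ bound the relative entropy, in both directions, between $\N(\delta_{k,t}u,\delta_{k,t})$ and $\N(0,\delta_{k,t})$ conditioned on a cell. Here we maximize over cells, devices, and $u$ in the support of $\Theta$. Short bounded cells and distant tail cells make $\epsilon$ arbitrarily small.

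Let $M_t$ collect the quantized $\Delta_k$. Let $M'$ be the quantization of fresh Gaussian observations with strengths $\delta_{k,t}$, and let $\mathsf G(\cdot\mid\theta_j)$ be the law of its $j$th coordinate. For a symbol $b$, put $\psi_j=\mathbf 1\{M_{t,j}=b\}-\mathsf G(b\mid\theta_j)$. Step 3 gives
\[
\E\sum_{\text{classes }c}\frac{|c|}d\Big(\frac1{|c|}\sum_{i\in c}\psi_i\Big)^2=\E\psi_j\psi_{j'}\to0 .
\]
The same holds for $M'$. Thus $M_t$ and $M'$ have asymptotically the same empirical distribution in a typical class.

The protocol commutes with permutations of the coordinates. Given $M_{<t}$ and its empirical distributions in the classes, each of $M_t$ and $M'$ is therefore uniform over all arrangements. Counting these gives $H(M_t\mid M_{<t})=H(M'\mid M_{<t})+o(d)$. Step 3 also gives $-\E\sum_j\log\mathsf G(M_{t,j}\mid\theta_j)=H(M'\mid\theta)+o(d)$. Consequently,
\[
\E D\big(P_{M_t\mid\theta,M_{<t}}\|P_{M'\mid\theta}\big)=I(\theta;M_{<t},M_t)-I(\theta;M_{<t},M')+o(d).
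\]
The first information is bounded by \eqref{upper}. By (a) for round $t-1$, the second is at least $dI_0(\sum_ks_{k,t})-N\epsilon d-o(d)$. Redrawing within cells adds at most $N\epsilon d$ to the relative entropy. So the left side of \eqref{KL} is at most $2N\epsilon d+o(d)$. Refining the quantizer sufficiently slowly with $d$ proves \eqref{KL}.

Step 1 now gives $I(\theta;M_{\le t})=dI_0(\sum_ks_{k,t})+o(d)$. Subtracting this from \eqref{upper} proves (c) and completes the induction.

\section{Proof of Theorem 2}\label{AppD}
The upper bound follows from Theorem~\ref{T1}. For the lower bound, we first run the posterior protocol almost to equilibrium. We then stop the arbitrary protocol as soon as it has added a small linear amount of information, and show that this is unlikely to happen.

\emph{1) Choice of parameters:} More side information can only help, so it suffices to prove $\mathcal E_\infty\ge e_\infty(\lambda)$ for almost every $\lambda>0$. We may thus assume that $e_\infty$ is continuous at $\lambda$. By Sard's theorem, we may also assume that $N\lambda$ is a regular value of the $C^1$ function $\mmse^{-1}-\sum_k\alpha_kJ_k$. Then $v^*=e_\infty(\lambda)$ is an isolated fixed point of $\Psi$. Put $s_k^*=\lambda+\alpha_kJ_k(v^*)$ and $s^*=\sum_ks_k^*$.

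For $\mu>0$, the point $u=e_\infty(\lambda+\mu)\le v^*$ satisfies $\Psi(u)>u$, and it tends to $v^*$ as $\mu\to0$. Hence there is $\delta>0$ with
\begin{equation}\label{barrier}
\Psi(u)>u\qquad\text{for all }u\in[v^*-\delta,v^*).
\end{equation}
Choose $\mu>0$ with $e_\infty(\lambda+\mu)\ge v^*-\delta/3$, and choose $0<\epsilon\le\mu\delta/6$. By monotonicity,
\begin{equation}\label{Vlow}
V_n\Big(\lambda+\mu+\sum_{k\ne n}s_k^*;\alpha_n\Big)\ge e_\infty(\lambda+\mu)\ge v^*-\delta/3 .
\end{equation}

Fix $\gamma>0$. Run the posterior protocol with a schedule just below $\lambda$, for a large but fixed number $T$ of rounds. Call its transcript $M$. We have $s_{k,T}\le s_k^*$. By continuity at $\lambda$ and Lemma~\ref{L4}(a), we can arrange that
\begin{equation}\label{base}
I(\theta;M)\ge d\,(I_0(s^*)-\gamma)-o(d).
\end{equation}

\emph{2) The referee:} Now run an arbitrary protocol with transcript $U$ of $B=o(d^2)$ bits. Put
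\[
\ell_l(\theta)=\log\frac{\PP(U^l\mid\theta,M)}{\PP(U^l\mid M)}=\imath(M,U^l)-\imath(M).
\]
After bit $l$, the referee intervenes with probability $\min\{1,\exp((\ell_l(\theta)-\epsilon d)/\sqrt d)\}$. Let $\tau$ be the time of intervention, or the end of the protocol if there is none. Put $\Pi=(M,U^\tau,\tau)$.

This referee meets the condition of Lemma~\ref{L3}. Let $\theta^0$ be $\theta$ with entry $j$ set to zero. Let $\Lambda$ be the likelihood ratio of all $(X_k,w_k,Y_k)$ under $\theta^0$ against $\theta$. A Gaussian integral gives $\E\Lambda=1$ and $\E\Lambda^{-1}=O(1)$. With $\Lambda_l=\E[\Lambda\mid\theta,M,U^l]$, we have $\ell_l(\theta^0)-\ell_l(\theta)=\log(\Lambda_l/\Lambda_0)$. The inequalities of Jensen and Doob give $\max_l|\log\Lambda_l|=O_P(1)$. So all intervention probabilities change by a factor $1+O_P(d^{-1/2})$. If the two referees share their uniform random variables, then at the first time that either intervenes, both do so with probability $1-o(1)$.

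\emph{3) No device can jump:} Before $\tau$, we have $\ell_l<\epsilon d$. One bit raises $\ell_l$ by at most minus the logarithm of its probability given the past transcript. Except with probability $2Be^{-\sqrt d}$, this is at most $\sqrt d$ for all bits. So $\ell_\tau\le\epsilon d+o_P(d)$.

Revealing $\tau$ changes information densities by $O(\log d)$ in $L^1$. Indeed, for any observations $\mathcal G_l$, the reciprocal of $\PP(\tau=l\mid\mathcal G_l)$, evaluated at $l=\tau$, has mean at most $B+1$. By Lemma~\ref{L2}(b) and \eqref{mono}, the enlargements of the views $(D_n,\Pi)$ therefore satisfy
\[
\imath(\F_n^+)\le\imath(D_n,M)+\epsilon d+o_P(d).
\]
Lemma~\ref{L4}(a), inequality \eqref{Vlow}, and Lemma~\ref{L2}(a) now give $v_n\ge v^*-2\delta/3-o_P(1)$ for every $n$.

\emph{4) The referee rarely intervenes:} Put $\underline v=\min_nv_n$. Lemma~\ref{L3}(i) gives $\underline v\ge\Psi(\underline v)-o_P(1)$. Together with Step 3 and \eqref{barrier}, this forces $\underline v\ge v^*-o_P(1)$. Lemma~\ref{L3}(ii) then gives $I(\theta;\Pi)\le dI_0(s^*)+o(d)$. By \eqref{base},
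\[
\E\ell_\tau\le\gamma d+o(d).
\]
The process $e^{-\ell_l}$ is a supermartingale, so the negative part of $\ell_\tau$ has mean at most one. An intervention with $\ell_\tau<\epsilon d/2$ has probability at most $Be^{-\epsilon\sqrt d/2}$. Hence the referee intervenes with probability at most $2\gamma/\epsilon+o(1)$.

Finally, $\imath(\Pi)\le\imath(M)+\epsilon d+o_P(d)$. By Lemmas~\ref{L4}(a) and~\ref{L2}(a), every estimate computed from $\Pi$ has error at least $\mmse(s^*+\mu)-2\epsilon/\mu-o_P(1)$. The output of the arbitrary protocol agrees with such an estimate unless the referee intervenes. Let $d\to\infty$, and then let $\gamma$, $\epsilon$, and $\mu$ tend to zero in this order. This gives $\mathcal E_\infty\ge\mmse(s^*)=v^*$.

\begin{thebibliography}{99}
\bibitem{McMahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
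\bibitem{Liang} Y. Liang, Q. Chen, and H. Jiang, ``Federated learning with integrated sensing, communication, and computation: Frameworks and performance analysis,'' arXiv:2409.11240.
\bibitem{Woodworth} B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' in \emph{Proc. COLT}, 2021.
\bibitem{Patel} K. K. Patel \emph{et al.}, ``What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity,'' arXiv:2607.14731.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{Braverman} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. STOC}, 2016.
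\bibitem{Dudeja} R. Dudeja and D. Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' \emph{Ann. Statist.}, 2024.
\bibitem{Pensia} A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam, ``Memory-sample tradeoffs in high-dimensional statistics,'' arXiv:2612.42591.
\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, 2019. Full version: arXiv:1708.03395.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{MW} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101.
\bibitem{Fu} D. Fu, C. Jones, Y. Sohn, and A. S. Wein, ``Degree-$o(n)$ optimality of approximate message passing,'' arXiv:2611.35830.
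\bibitem{tenBrink} S. ten Brink, ``Convergence behavior of iteratively decoded parallel concatenated codes,'' \emph{IEEE Trans. Commun.}, 2001.
\bibitem{Minka} T. P. Minka, ``Expectation propagation for approximate Bayesian inference,'' in \emph{Proc. UAI}, 2001.
\bibitem{FedEP} H. Guo \emph{et al.}, ``Federated learning as variational inference: A scalable expectation propagation approach,'' in \emph{Proc. ICLR}, 2023.
\bibitem{Chatterjee} S. Chatterjee, ``Spin glasses and Stein's method,'' \emph{Probab. Theory Related Fields}, 2010.
\bibitem{EAM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Measson} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{Dwork} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, 2014.
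\bibitem{RXZ} G. Reeves, J. Xu, and I. Zadik, ``All-or-nothing phenomena: From single-letter to high dimensions,'' in \emph{Proc. IEEE CAMSAP}, 2019.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, 1996.
\end{thebibliography}
\end{document}
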